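# Limited-Memory LRSGA: Global Last-Iterate Convergence in Lipschitz Monotone Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Limited-Memory Low-Rank Symplectic Gradient Adjustment (LM-LRSGA) is known to converge near a Nash equilibrium at which the symmetric part of the game Hessian is positive definite. We prove that, for every history length, it converges from every starting point in every two-player game that has an equilibrium and a monotone, Lipschitz game gradient. With step sizes decaying like powers of $1/\log k$, the iterates tend to an equilibrium and the last-iterate residual is $O(k^{-1/2})$ up to logarithms. Neither second derivatives nor nondegeneracy are required. With constant step sizes, convergence is globally linear under an error bound. For strongly monotone games of condition number $\kappa$, the previous local complexity $\kappa^2$ improves to a global complexity $\kappa\log^2\kappa$, which is optimal up to the logarithm.

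## 1 Introduction

Adversarial training and multi-agent learning require several models to be optimized at once, each against its own loss. The target is a Nash equilibrium, and simultaneous gradient steps may fail to reach it even when the losses are bilinear.

Let two players choose $x\in\mathbb R^m$ and $y\in\mathbb R^n$ to minimize $f$ and $g$, respectively. With $w=(x,y)$, the game gradient is
$$F(w)=\big(\partial_xf(w),\ \partial_yg(w)\big).$$
Its Jacobian $H$, the game Hessian, splits into a symmetric part $S$ and an antisymmetric part $A$. The latter makes gradient play rotate.

Symplectic Gradient Adjustment [2] opposes the rotation by stepping along $-(I-\tau A)F$. LRSGA [13] and its multi-player version [4] estimate $A$ by dense secant matrices. They converge locally when the initial point and the initial matrices are accurate. Foglia, Pisani and Colao [5] introduced LM-LRSGA, which stores only $\ell$ secant pairs. Their main result [5, Theorem 5.3] is local linear convergence for $f,g\in C^3$ and $S(w^*)\succ0$. It was extended to a multi-player method in [6] under the same positivity assumption.

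These two analyses treat the correction as a bounded perturbation of the gradient method. The contraction factor certified in [5] is no smaller than $\sqrt{1-\kappa^{-2}}$, where $\kappa=\|H(w^*)\|_2/\lambda_{\min}(S(w^*))$.

Much more is known for extragradient and optimistic methods. They have last-iterate rate $k^{-1/2}$ in monotone games [7, 8, 9]. They converge linearly under error bounds or strong monotonicity, with complexity $\kappa$ in the latter case [1, 12]. Anchored variants reach the rate $k^{-1}$ [15]. Global guarantees also exist for a quasi-Newton method that embeds a Jacobian approximation in a proximal extragradient scheme [10].

This paper shows that the LM-LRSGA update itself attains the extragradient guarantees up to logarithmic factors, without a line search or an extra gradient evaluation.

- In every Lipschitz monotone game with an equilibrium $w^*$, the residual after $k$ steps is at most $C|w_0-w^*|/\sqrt{\tau\eta k}$. The step sizes $\tau,\eta$ need only be polylogarithmically small in the horizon (Theorem 5.4). The bound is sharp up to the constant (Proposition 6.1).
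- A horizon-free schedule makes the iterates converge to an equilibrium (Corollary 5.5).
- Under an error bound, constant steps give global linear convergence (Theorem 5.6). The complexity is $\kappa\log^2\kappa$ in strongly monotone games, and also in the local setting of [5] (Corollaries 6.2 and 6.3).

Two obstacles arise. A matrix of rank $O(\ell)$ cannot in general approximate $A$. Moreover, the damping that the correction gives one player vanishes when the opponent's gradient vanishes. We overcome both by computing the action of the correction along the trajectory and proving a reciprocity inequality that transfers damping between the players. The transfer is in the spirit of hypocoercivity [14] and uses a dyadic decomposition of Littlewood–Paley type.

Section 2 recalls the method. Section 3 proves the reciprocity inequality, and Section 4 derives the dissipation estimates. Section 5 contains the convergence theorems. Section 6 treats sharpness and complexity, and Section 7 concludes.

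## 2 Preliminaries and Mathematical Framework

We write $|\cdot|$ for the Euclidean and spectral norms, and $z^x,z^y$ for the two blocks of a vector $z$. Let $f,g\in C^1(\mathbb R^{m+n})$ and define the *monotonicity gap*
$$\gamma(w,w')=\langle F(w)-F(w'),w-w'\rangle .$$
We assume that, for some $L>0$, $\mu\ge0$ and all $w,w'$,
$$|F(w)-F(w')|\le L|w-w'|,\qquad \gamma(w,w')\ge\mu|w-w'|^2,\qquad Z:=F^{-1}(0)\ne\emptyset. \tag{2.1}$$
Each loss is then convex in its own variable, so $Z$ is the set of Nash equilibria. The game need not be zero-sum.

For linear rates we also use the error bound
$$|F(w)|\ge\sigma\operatorname{dist}(w,Z)\quad\text{for all }w,\qquad 0<\sigma\le L, \tag{2.2}$$
and put $\kappa=\min\{L/\mu,\ L^2/\sigma^2\}\ge1$. The bound holds with $\sigma=\mu$ if $\mu>0$. It also holds whenever $F$ is affine, even with singular $H$.

Set $F_k=F(w_k)$, $s_k=w_{k+1}-w_k$, $d_k=F_{k+1}-F_k$ and $\gamma_k=\langle d_k,s_k\rangle$. Fix a history length $\ell\ge1$ and parameters $\varepsilon_x,\varepsilon_y\ge0$. Enlarging $L$ if necessary, assume $\varepsilon:=\max\{\varepsilon_x,\varepsilon_y\}\le L$. With the normalized pairs $\hat s_j=-s_j/|s_j|$ and $\hat d_j=-d_j/|s_j|$, let
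$$Y_j=(\hat d_j^x-\varepsilon_x\hat s_j^x)(\hat s_j^y)^\top,\qquad \widetilde V_j=I-\hat s_j^y(\hat s_j^y)^\top .$$
The first mixed block computed by the two-loop recursions of [5] is
$$M_k=Y_{k-\ell}\widetilde V_{k-\ell}\cdots\widetilde V_{k-1}+\sum_{j=k-\ell}^{k-1}Y_j\widetilde V_{j+1}\cdots\widetilde V_{k-1}. \tag{2.3}$$
The second block $N_k$ is obtained by exchanging $x$ and $y$. The LM-LRSGA iteration is
$$w_{k+1}=w_k-\eta(I-\tau\alpha_k)F_k,\qquad \alpha_k=\frac12\begin{pmatrix}0&M_k-N_k^\top\\ N_k-M_k^\top&0\end{pmatrix}. \tag{2.4}$$
As in [5, Lemma 5.1], the bounds $|Y_j|\le L+\varepsilon$ and $|\widetilde V_j|\le1$ give
$$|\alpha_k|\le(\ell+1)(L+\varepsilon). \tag{2.5}$$
For $k<\ell$ we allow any skew matrix satisfying (2.5), such as zero or the matrix of a partly filled buffer. With this convention, every tail of a trajectory is again a trajectory.

We always take $0<\eta L\le1/8$ and $0<\tau L\le1/(2\ell+2)$. The correction $c_k=\eta\tau\alpha_kF_k$ is orthogonal to $F_k$, so
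$$s_k=-\eta F_k+c_k,\qquad \eta|F_k|\le|s_k|\le2\eta|F_k|,\qquad |d_k|\le|F_k|/4. \tag{2.6}$$
We exclude the trivial case $F_0=0$. Then no $F_k$ or $s_k$ vanishes, and the method is well defined.

**Constants.** The letter $C$ and the symbol $O(\cdot)$ denote constants that depend only on $\ell$ and may change from line to line.

## 3 Gap Analysis of Monotone Games

In this section $L=1$. We show that, on a finite set with small gaps, a monotone game behaves like a bilinear one. Given points $z_i$ and probability weights $\lambda_i$, put
$$\bar z=\sum_i\lambda_iz_i,\qquad \bar F=\sum_i\lambda_iF(z_i),\qquad G=\sum_{i<j}\lambda_i\lambda_j\gamma(z_i,z_j).$$
The first lemma is known in substance. It combines the transportation formula of [3] with an estimate of the type used in [11].

**Lemma 3.1.** *For every $z$,*
$$|F(z)-\bar F|\le2\sqrt G+|z-\bar z|,\qquad \sum_i\lambda_i\gamma(z_i,z)\le\big(\sqrt G+|z-\bar z|\big)^2 .$$

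*Proof.* Expanding the products gives
$$0\le\sum_i\lambda_i\gamma(z_i,z)=G+\langle F(z)-\bar F,z-\bar z\rangle .$$
Take $z=\bar z+e/2$ with $e=\bar F-F(\bar z)$. This yields $0\le G-|e|^2/4$, and the first bound follows from Lipschitz continuity. Inserting it in the identity gives the second. ∎

In a bilinear zero-sum game, $\langle F(p)^x,q^x\rangle+\langle F(q)^y,p^y\rangle=0$ for all $p,q$. The next lemma is a nonlinear version of this identity.

**Lemma 3.2 (reciprocity).** *Let $\sum a_i=\sum b_i=0$ and $|a_i|+|b_i|\le12\lambda_i$. Put*
$$p=\sum a_iz_i,\quad P=\sum a_iF(z_i),\quad q=\sum b_iz_i,\quad Q=\sum b_iF(z_i).$$
*Then*
$$|P|\le|p|+C\sqrt G, \tag{3.1}$$
$$\big|\langle P^x,q^x\rangle+\langle Q^y,p^y\rangle\big|\le C\sqrt G\,\big(|q^x|+|p^y|\big). \tag{3.2}$$

*Proof.* Dividing $a$ and $b$ by $24$, we may assume $|a_i|+|b_i|\le\lambda_i/2$. Mollifying $f$ and $g$ preserves monotonicity and the Lipschitz constant, and approximates $F$ uniformly. We may therefore also assume that $f,g$ are smooth.

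Fix $r>\sqrt G$. Let $e_1=(q^x,0)/|q^x|$ and $e_2=(0,p^y)/|p^y|$, each read as zero if its denominator vanishes. For $\theta\in[0,1]^4$ put
$$z(\theta)=\bar z+\theta_1p+\theta_2q+r\theta_3e_1+r\theta_4e_2 .$$
The probability weights $\lambda+\theta_1a+\theta_2b$ lie between $\lambda/2$ and $3\lambda/2$. Lemma 3.1, applied to them, gives
$$F(z(\theta))=\bar F+\theta_1P+\theta_2Q+O(r),\qquad \sum_i\lambda_i\gamma(z_i,z(\theta))=O(r^2). \tag{3.3}$$
Comparing $\theta=0$ with $\theta=(1,0,0,0)$ shows that $|P|\le|p|+Cr$.

Let $\bar H=\int H(z(\theta))\,d\theta$. Integrating $\partial_{\theta_1}F(z(\theta))$ over the cube and using (3.3) gives $\bar Hp=P+O(r)$. Next,
$$\sum_ia_i\gamma(z_i,z)=\sum_ia_i\langle F(z_i),z_i\rangle-\langle P,z\rangle-\langle F(z),p\rangle .$$
Gaps are nonnegative, so by (3.3) the left side is $O(r^2)$ at every $z(\theta)$. Integrating its $\theta_3$-derivative over the cube gives
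$$\langle P,e_1\rangle+\langle\bar He_1,p\rangle=O(r).$$
Thus the antisymmetric part $\bar A$ of $\bar H$ satisfies $\langle e_1,\bar Ap\rangle=\langle e_1,P\rangle+O(r)$. The same argument with $\theta_2,\theta_4$ gives $\langle e_2,\bar Aq\rangle=\langle e_2,Q\rangle+O(r)$.

The diagonal blocks of $\bar H$ are averages of Hessians, so those of $\bar A$ vanish. Hence
$$|q^x|\langle e_1,\bar Ap\rangle+|p^y|\langle e_2,\bar Aq\rangle=\langle q^x,\bar A_{xy}p^y\rangle+\langle p^y,\bar A_{yx}q^x\rangle=0 .$$
Letting $r\downarrow\sqrt G$ proves both claims. ∎

The following consequence takes the place of second-order smoothness.

**Corollary 3.3.** $|d_{k+1}-d_k|^2\le C\big(|s_{k+1}-s_k|^2+\gamma_k+\gamma_{k+1}\big)$.

*Proof.* Use $w_k,w_{k+1},w_{k+2}$ with equal weights, $a=(1,-2,1)$ and $b=0$. Then $P=d_{k+1}-d_k$, $p=s_{k+1}-s_k$ and $9G=3\gamma_k+3\gamma_{k+1}-\langle P,p\rangle$. Square (3.1) and apply Young's inequality to $|P||p|$. ∎

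## 4 Dissipation Analysis of Limited Memory LRSGA

A *run* is a segment of a trajectory, re-indexed as $w_0,\dots,w_J$ with $J\ge1$, on which $1/4\le|F_k|/|F_0|\le4$.

The method is invariant under replacing $F$ by $F(\lambda\,\cdot)/(L\lambda)$ and $w_k$ by $w_k/\lambda$, where $\lambda>0$. This multiplies $\eta,\tau$ by $L$ and divides $\varepsilon_x,\varepsilon_y,\mu,\sigma$ by $L$. We may thus *normalize* a run so that $L=|F_0|=1$. Then
$$\tfrac14\le|F_k|\le4,\qquad \tfrac\eta4\le|s_k|\le8\eta,\qquad|d_k|\le8\eta,\qquad|c_k|\le C\eta\tau. \tag{4.1}$$

Throughout this section we fix a normalized run. Put $T=\eta J$ and
$$u_k=F_k/|F_k|,\qquad\rho_k=|u_k^x|^2,\qquad D_k=(1-\rho_k)|d_k^x|^2+\rho_k|d_k^y|^2 .$$
For a sequence indexed by $0\le k<J$, let $\|z\|^2=\eta^{-1}\sum_k|z_k|^2$, so that $\sum_k|z_k|\le\sqrt T\,\|z\|$. Define
$$E=\|d\|^2,\qquad R=\|c\|^2,\qquad\Gamma=\eta^{-1}\sum_{k<J}\gamma_k,\qquad D=\eta^{-1}\sum_{k<J}D_k .$$

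We record three elementary relations:
$$\eta\langle F_k,d_k\rangle=\langle c_k,d_k\rangle-\gamma_k, \tag{4.2}$$
$$\rho_{k+1}-\rho_k=\frac2{|F_k|}\Big((1-\rho_k)\langle u_k^x,d_k^x\rangle-\rho_k\langle u_k^y,d_k^y\rangle\Big)+O(|d_k|^2), \tag{4.3}$$
$$|\rho_{k+1}-\rho_k|\le C\sqrt{D_k}\le C|d_k|. \tag{4.4}$$
The first follows from (2.6), and the second is Taylor's formula. For the third, let $a,b$ and $a',b'$ be the block norms of $F_k$ and $F_{k+1}$. Then
$$\rho_{k+1}-\rho_k=\frac{(a'b-ab')(a'b+ab')}{|F_k|^2|F_{k+1}|^2},\qquad|a'b-ab'|\le b|d_k^x|+a|d_k^y| .$$

### 4.1 The frozen correction

Let $\bar\alpha_k$ be the matrix obtained from (2.3)–(2.4) by replacing every pair $(\hat s_j,\hat d_j)$ with $(u_k,v_k)$, where $v_k=-d_k/(\eta|F_k|)$. Put
$$\phi(\rho)=\sum_{i=0}^\ell\rho^i,\qquad \psi(\rho)=\varepsilon_y\phi(1-\rho)-\varepsilon_x\phi(\rho).$$
Omitting the index $k$, we have $(u^y)^\top(I-u^y(u^y)^\top)=\rho\,(u^y)^\top$. The frozen blocks are therefore
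$$\bar M=\phi(\rho)(v^x-\varepsilon_xu^x)(u^y)^\top,\qquad\bar N=\phi(1-\rho)(v^y-\varepsilon_yu^y)(u^x)^\top .$$
It follows that $\eta\tau\bar\alpha F=\bar c+\tilde c$, where
$$\begin{aligned}
\bar c^{\,x}&=-\tfrac\tau2\big[(1-\rho)\phi(\rho)\,d^x-\phi(1-\rho)\langle u^y,d^y\rangle u^x\big],\\
\bar c^{\,y}&=-\tfrac\tau2\big[\rho\,\phi(1-\rho)\,d^y-\phi(\rho)\langle u^x,d^x\rangle u^y\big],\\
\tilde c&=\tfrac{\eta\tau}2\,\psi(\rho)\,\big((1-\rho)F^x,\,-\rho F^y\big).
\end{aligned} \tag{4.5}$$

**Lemma 4.1.** *The following estimates hold:*

1. $R\le C\tau^2(1+E+\varepsilon^2T)$;
2. $\|c-\bar c-\tilde c\|^2\le C\tau^2(\eta+\Gamma+R+\eta^2E)$;
3. $\|\langle u,d\rangle\|^2\le C(\Gamma+R)$.

*Proof.* By (4.1), the indices $k<\ell$ contribute $O(\tau^2\eta)$ to the first two left sides. Let $k\ge\ell$, and let $j$ range over $k-\ell,\dots,k-1$. Formula (2.3) gives $|c_k|\le C\tau\big(\sum_j|d_j|+\eta\varepsilon\big)$, which proves the first estimate.

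All factors in (2.3) are bounded, and $|v_k|\le2$. Replacing the factors one at a time gives
$$|\alpha_k-\bar\alpha_k|\le C\sum_j\big(|\hat s_j-u_k|+|\hat d_j-v_k|\big).$$
Put $\zeta_j=|s_j+\eta F_k|\le|c_j|+\eta\sum_{i=j}^{k-1}|d_i|$. Since $\big||s_j|-\eta|F_k|\big|\le\zeta_j$, (4.1) yields
$$\eta|\hat s_j-u_k|\le C\zeta_j,\qquad\eta|\hat d_j-v_k|\le C(|d_j-d_k|+\zeta_j).$$
Therefore
$$|c_k-\bar c_k-\tilde c_k|\le C\tau\sum_j\big(|d_{j+1}-d_j|+|c_j|+\eta|d_j|\big).$$
The second estimate follows from Corollary 3.3 and $s_{j+1}-s_j=-\eta d_j+c_{j+1}-c_j$.

Finally, (4.2) and $0\le\gamma_k\le64\eta^2$ give $\langle u_k,d_k\rangle^2\le C(\gamma_k+|c_k|^2)$. ∎

**Lemma 4.2.** *We have*
$$\log|F_J|+\tfrac1{32}(\Gamma+\tau D)\le C\big(\tau+\eta E+\tau^2E+\tau\sqrt{ER}+\tau R+\tau\Gamma\big).$$

*Proof.* By (4.2) and $\log(1+z)\le z$,
$$\log\frac{|F_{k+1}|}{|F_k|}\le\frac{\langle c_k,d_k\rangle-\gamma_k}{\eta|F_k|^2}+8|d_k|^2 .$$
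Sum over $k$. The terms without $c_k$ contribute at most $-\Gamma/16+8\eta E$. We split $c_k$ into $\bar c_k$, $\tilde c_k$ and a remainder.

Since $\phi\ge1$ on $[0,1]$ and $4\langle u^x,d^x\rangle\langle u^y,d^y\rangle\le\langle u,d\rangle^2$, formula (4.5) gives
$$\langle\bar c_k,d_k\rangle\le-\tfrac\tau2D_k+C\tau\langle u_k,d_k\rangle^2 .$$
This part contributes at most $-\tau D/32+C\tau(\Gamma+R)$.

Let $\Psi$ be a primitive of $\psi$. By (4.3),
$$\frac{\langle\tilde c_k,d_k\rangle}{\eta|F_k|^2}=\frac\tau4\big(\Psi(\rho_{k+1})-\Psi(\rho_k)\big)+O(\tau|d_k|^2).$$
This part telescopes and contributes $O(\tau+\eta E)$.

By Lemma 4.1, the remainder contributes at most
$$C\tau\sqrt E\big(\sqrt\eta+\sqrt\Gamma+\sqrt R+\eta\sqrt E\big)\le\tfrac1{32}\Gamma+C\big(\tau^2+\eta E+\tau^2E+\tau\sqrt{ER}\big).$$
Adding the contributions proves the lemma. ∎

### 4.2 Transfer of dissipation between the players

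Lemma 4.2 gains $D$ and loses $E$. No pointwise bound $|d_k|^2\le CD_k$ is available, because $\rho_k$ may be close to $0$ or $1$. We instead compare the two sums, which requires control of the gaps between distant iterates. For a sequence $z$ and an integer $h\ge1$, write
$$\Delta_hz_k=z_{k+h}-z_k,\qquad\mathcal A_hz_k=\frac1h\sum_{i=0}^{h-1}z_{k+i}.$$
These operators commute, and
$$\Delta_hF=h\mathcal A_hd,\qquad\Delta_hw=h\mathcal A_h(-\eta F+c). \tag{4.6}$$

**Lemma 4.3.** *Let $B=8+\eta E+\sqrt{ER}$. For $1\le h\le J$,*
$$\sum_{k=0}^{J-h}\gamma(w_k,w_{k+h})\le\eta h^2B .$$

*Proof.* Put $\Phi_k=\mathcal A_hF_k$, so that $\Phi_{k+1}-\Phi_k=\mathcal A_hd_k$. By (4.6),
$$\frac{\gamma(w_k,w_{k+h})}{\eta h^2}=\frac12\big(|\Phi_k|^2-|\Phi_{k+1}|^2+|\mathcal A_hd_k|^2\big)+\frac1\eta\langle\mathcal A_hd_k,\mathcal A_hc_k\rangle .$$
Sum over $k$, using $|\Phi_0|\le4$ and the fact that averaging does not increase $\|\cdot\|$. ∎

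**Proposition 4.4.** *If $\Lambda\ge1$ and $J\le e^{2\Lambda}$, then $E\le C\Lambda(D+B+R)$.*

*Proof.* **Decomposition.** Extend the sequence $F_k$ by constants to $k<0$ and $k>J$, and take norms over all integers. For $h=1,2,4,\dots$ put $E_h=\|\mathcal A_h^2d\|^2$. Then $E_1=E$, and $E_h\to0$ because $d$ has finite support. We have
$$\mathcal A_{2h}=(I+\tfrac12\Delta_h)\mathcal A_h,\qquad\|z\|^2-\|(I+\tfrac12\Delta_h)z\|^2=\tfrac14\|\Delta_hz\|^2 .$$
Applying the second identity twice gives $E_h-E_{2h}\le\frac12\|\Delta_h\mathcal A_h^2d\|^2$. Hence
$$E\le\frac12\sum_{h=1,2,4,\dots}\frac1{\eta h^2}\sum_k|\xi_k^h|^2,\qquad\xi^h:=\mathcal A_h\Delta_h^2F. \tag{4.7}$$

Fix $h$ and put $t=\eta h$. Call $k$ *interior* if $0\le k\le J-3h$. At most $6h$ other indices have $\xi^h_k\ne0$, and always $|\xi^h_k|\le16\min\{1,t\}$. These indices contribute at most $C\min\{t,1/t\}$ to (4.7), which sums to $O(1)$ over dyadic $h$. Interior indices exist for at most $3\Lambda$ values of $h$.

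**One window.** Fix an interior $k$ and write $\xi=\xi_k^h$. Apply Lemma 3.2 to $w_k,\dots,w_{k+3h}$, with $a$ the coefficients of $\mathcal A_h\Delta_h^2$ and $b$ those of $\Delta_h^3$. Since $\sum|a_i|=4$ and $\sum|b_i|=8$, we may take $\lambda_i=(|a_i|+|b_i|)/12$.

Let $\mathsf d,\mathsf c,\mathsf m$ be the sums of $|d_i|,|c_i|,\sqrt{D_i}$ over $k\le i<k+3h$. By (4.6),
$$P=\xi,\qquad Q=\Delta_h^3F_k,\qquad p=-t\mathcal A_h^2\Delta_hF_k+O(\mathsf c),\qquad q=-t\xi+O(\mathsf c). \tag{4.8}$$
The weights do not depend on $k$. The Cauchy–Schwarz inequality and Lemma 4.3 therefore give, componentwise,
$$\frac1{\eta h^2}\sum_{k\text{ interior}}\big(\mathsf d^2,\ \mathsf c^2,\ \mathsf m^2,\ G\big)\le9\,(E,\ R,\ D,\ B). \tag{4.9}$$
Put $\beta=\mathsf m+\mathsf c+\sqrt G$.

**Short scales, $t\le1/5$.** By (3.1) and (4.8),
$$|\xi|^2\le2t^2\mathsf d^2+C\beta^2 .$$

**Long scales, $t>1/5$.** We claim that $|\xi|\le C\beta$. Suppose first that $\rho_i$ takes both a value below $1/4$ and a value above $3/4$ in the window. Then $\mathsf m\ge1/C$ by (4.4), and the claim follows from $|\xi|\le16$.

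Otherwise, exchanging the players if necessary, $\rho_i\ge1/4$ throughout the window. Then $\sum|d_i^y|\le2\mathsf m$, and (4.8) gives
$$|\xi^y|+|Q^y|\le C\beta,\qquad|p^y|+|q^x+t\xi^x|\le Ct\beta .$$
Substituting in (3.2) yields $t|\xi^x|^2\le Ct\beta(|\xi^x|+\beta)$. This proves the claim.

**Summation.** Inserting these bounds in (4.7) and using (4.9), we obtain
$$E\le C+9E\sum_{t\le1/5}t^2+C\Lambda(D+B+R).$$
The dyadic sum is at most $4/75$, so the middle term is at most $E/2$. Since $B\ge8$, the result follows. ∎

The error bound enters only through the next lemma.

**Lemma 4.5.** *Suppose that (2.2) holds and that $\tau$ is below a constant depending only on $\ell$. Then $\sigma^2T\le C(1+E)$.*

*Proof.* Choose $h$ with $t=\eta h\in[2^9/\sigma,2^{10}/\sigma]$. Consider a window $w_k,\dots,w_{k+h}$ of the run, and let $\mathsf d=\sum_{i=k}^{k+h-1}|d_i|$. Let $w^*\in Z$ be nearest to $w_k$. Then
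$$|w_k-w^*|\le4/\sigma,\qquad w_{k+h}-w_k=-tF_{k+h}+O\big(t(\mathsf d+\tau)\big).$$
By monotonicity,
$$0\le\langle F_{k+h},w_{k+h}-w^*\rangle\le\frac{16}\sigma-\frac t{16}+Ct(\mathsf d+\tau).$$
Since $16/\sigma\le t/32$, we get $\mathsf d\ge1/C$ for small $\tau$. The window thus contributes at least $\mathsf d^2/t\ge1/(Ct)$ to $E$. The run contains at least $T/t-1$ windows with disjoint steps, so $T/t^2\le CE+1/t$. ∎

## 5 On the global convergence of LM-LRSGA

From now on $\delta\in(0,1)$ is a sufficiently small constant depending only on $\ell$. It is decreased finitely many times below, and the constants against which it is chosen do not depend on it. For $\Lambda\ge1$ consider the conditions
$$\tau\,(L+\varepsilon\sqrt\kappa)\le\frac\delta\Lambda,\qquad\eta\le\frac{\delta\tau}\Lambda. \tag{5.1}$$
When (2.2) is not assumed, we take $\mu=\sigma=\varepsilon=0$ and read $\varepsilon\sqrt\kappa$ as $0$.

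We first combine the estimates of Section 4.

**Proposition 5.1.** *Under (5.1), every normalized run with $J\le e^{2\Lambda}$ satisfies*
$$\log|F_J|\le\frac16-\frac1C\Big(\mu+\frac{\tau\sigma^2}\Lambda\Big)T,\qquad\Gamma\le C,\qquad E\le\frac{C\Lambda}\tau .$$

*Proof.* Put $W=1+E+\Gamma$. By (4.1) and Lemma 4.5,
$$\mu T\le16\Gamma,\qquad\sigma^2T\le CW. \tag{5.2}$$
Hence $\varepsilon^2T\le C\varepsilon^2\kappa W$, and Lemma 4.1 gives $R\le C(\delta/\Lambda)^2W$. Thus $B+R\le8+C\delta W/\Lambda$. Proposition 4.4 now gives $W\le C\Lambda(1+D+\Gamma)+C\delta W$. For small $\delta$ we conclude that
$$\tau W/\Lambda\le C(\tau+\Gamma+\tau D). \tag{5.3}$$
The right side in Lemma 4.2 is at most $C\tau+C\delta(\tau W/\Lambda+\Gamma)$. By (5.3), for small $\delta$,
$$\log|F_J|+\tfrac1{64}(\tau+\Gamma+\tau D)\le C\tau\le\tfrac16 .$$
The three claims follow from (5.2), (5.3) and $|F_J|\ge1/4$. ∎

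Without an error bound we must also control the distance to equilibrium. For the next three results assume
$$\varepsilon=0,\qquad\tau L\le\delta/\Lambda^4,\qquad\eta\le\delta\tau/\Lambda. \tag{5.4}$$
Fix any $w^*\in Z$ and translate it to the origin. On a normalized run put
$$X=\max_{k\le J}|w_k|\ge1,\qquad U=\eta\sum_{k=0}^J\langle F_k,w_k\rangle\ge0 .$$
We apply reciprocity a second time, now with $w^*$ among the points.

**Lemma 5.2.** *Let $\omega$ be a polynomial depending only on $\ell$, and let $t=\eta h$ with $h\ge1$ an integer. Then*
$$\Big|\sum_{k<J}\omega(\rho_k)\big(\langle d_k^x,x_k\rangle-\eta|F_k^y|^2\big)\Big|\le C\,\Xi,$$
*where*
$$\Xi=X\sqrt{T(U/t^2+B)}+X(1+tE)+t\sqrt{TE}+t+\tau T .$$

*Proof.* Put $z_i=\langle d_i^x,x_i\rangle-\eta|F_i^y|^2$, so that $|z_i|\le X|d_i|+16\eta$. Replace the sum by
$$\frac1h\sum_{k=0}^{J-h}\ \sum_{i=k}^{k+h-1}\omega(\rho_i)z_i ,$$
which is empty if $h>J$. This changes the weights of at most $2h$ indices, at a cost $O(X\sqrt{tE}+t)=O(\Xi)$.

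Let $o_k=\sum_{i=k}^{k+h-1}|d_i|$. Within this window, (4.1) and (4.4) give
$$\omega(\rho_i)=\omega(\rho_k)+O(o_k),\qquad x_i=x_k+O(t),\qquad\eta|F_i^y|^2=-\langle F_k^y,s_i^y\rangle+O(\eta o_k+\eta\tau).$$
The inner sum therefore equals
$$\omega(\rho_k)\big(\langle\Delta_hF_k^x,x_k\rangle+\langle F_k^y,\Delta_hy_k\rangle\big)+O(Xo_k^2+to_k+t\tau).$$
Apply (3.2) to $0,w_k,w_{k+h}$ with equal weights, $a=(0,-1,1)$ and $b=(-1,1,0)$. The expression in parentheses is then $O(X\sqrt{G_k})$, where
$$G_k=\langle F_k,w_k\rangle+\langle F_{k+h},w_{k+h}\rangle+\gamma(w_k,w_{k+h}).$$
By the Cauchy–Schwarz inequality and Lemma 4.3,
$$\frac1h\sum_k\sqrt{G_k}\le\sqrt{T(2U/t^2+B)},\qquad\frac1h\sum_ko_k^2\le tE,\qquad\frac1h\sum_ko_k\le\sqrt{TE}.$$
Summing over the windows proves the lemma. ∎

**Proposition 5.3.** *Under (5.4), every run with $J\le e^{2\Lambda}$ satisfies, for every $w^*\in Z$,*
$$|w_J-w^*|^2+\frac{\tau\eta J}{64}|F_0|^2\le\big(1+C\Lambda\sqrt{\tau L}\big)\,|w_0-w^*|^2 .$$

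*Proof.* Normalize the run and take $w^*=0$. Here $\tilde c=0$. Proposition 5.1 and Lemma 4.1 give $\tau E\le C\Lambda$ and $R\le C\tau\Lambda\le C$, and hence
$$B\le C\Lambda,\qquad\sum_k|d_k|^2=\eta E\le C,\qquad\|c-\bar c\|\le C\tau,\qquad\|\langle u,d\rangle\|\le C. \tag{5.5}$$

We first estimate $\sum\langle c_k,w_k\rangle$. Put
$$\chi_k=\langle F_k^x,x_k\rangle,\qquad \Pi(\rho)=\frac12\int_{1/2}^\rho\phi(1-r)\,dr .$$
By (4.3),
$$-\frac{\langle u_k^y,d_k^y\rangle}{|F_k|}=\frac{\rho_{k+1}-\rho_k}2+O\big(|\langle u_k,d_k\rangle|+|d_k|^2\big).$$
Together with (4.5), this gives
$$-\frac2\tau\langle\bar c_k^{\,x},x_k\rangle=(1-\rho_k)\phi(\rho_k)\langle d_k^x,x_k\rangle+\big(\Pi(\rho_{k+1})-\Pi(\rho_k)\big)\chi_k+O\big(X|\langle u_k,d_k\rangle|+X|d_k|^2\big).$$
We sum by parts, using
$$\chi_{k+1}-\chi_k=\langle d_k^x,x_k\rangle-\eta|F_k^x|^2+O(\eta\tau).$$
The boundary terms are $O(X)$. The product of the increments of $\Pi(\rho_k)$ and $\chi_k$ is $O(X|d_k|^2+\eta^2)$. With $\omega(\rho)=(1-\rho)\phi(\rho)-\Pi(\rho)$ and (5.5), we obtain
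$$-\frac2\tau\sum_k\langle\bar c_k^{\,x},x_k\rangle=\sum_k\Big(\omega(\rho_k)\langle d_k^x,x_k\rangle+\eta\,\Pi(\rho_k)|F_k^x|^2\Big)+O\big(X+X\sqrt T+\tau T\big).$$
By Lemma 5.2, the right side equals
$$\eta\sum_k|F_k|^2\Big((1-\rho_k)^2\phi(\rho_k)+(2\rho_k-1)\Pi(\rho_k)\Big)+O(\Xi).$$
Since $\Pi(\rho)$ has the sign of $2\rho-1$, the bracket is at least $(1-\rho_k)^2$. For the second player, the same argument gives a bracket of at least $\rho_k^2$. These two lower bounds sum to at least $1/2$. Also, $\sum|c_k-\bar c_k|\le C\tau\sqrt T$. Therefore
$$\sum_k\langle c_k,w_k\rangle\le-\frac{\tau T}{64}+C\tau\Xi .$$

Now sum the identity
$$\tfrac12|w_{k+1}|^2-\tfrac12|w_k|^2=-\eta\langle F_k,w_k\rangle+\langle c_k,w_k\rangle+\tfrac12|s_k|^2 .$$
The last term of $U$ is at most $4\eta X\le4\tau\Xi$, so
$$\tfrac12|w_J|^2+U+\frac{\tau T}{64}\le\tfrac12|w_0|^2+32\eta T+C\tau\Xi. \tag{5.6}$$
Choose $h$ so that $t\in[C_1\sqrt\tau X,\,2C_1\sqrt\tau X]$, where $C_1=C_1(\ell)\ge1$ is large. This is possible because $\eta\le\sqrt\tau X$. By Young's inequality, and for small $\delta$,
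$$\begin{aligned}
C\tau X\sqrt{TU}/t&\le U+\tau T/512,\\
C\tau\sqrt T\,(X\sqrt B+t\sqrt E)&\le\tau T/512+O(\tau\Lambda X^2),\\
(32\eta+C\tau^2)T&\le\tau T/512,\\
C\tau(X+XtE+t)&=O(\Lambda\sqrt\tau X^2).
\end{aligned}$$
Thus (5.6) implies
$$|w_J|^2+\tau T/64\le|w_0|^2+C\Lambda\sqrt\tau X^2 .$$
Apply this also to the initial part of the run ending where the maximum $X$ is attained. Since $\Lambda\sqrt\tau\le\sqrt\delta$, we find $X^2\le2|w_0|^2$, which completes the proof. ∎

We can now prove the main result.

**Theorem 5.4.** *For every $\ell\ge1$ there are $\delta,C>0$ with the following property. Let $F$ be a monotone, $L$-Lipschitz game gradient, let $w^*$ be any Nash equilibrium, and take $\varepsilon_x=\varepsilon_y=0$. Let $\Lambda\ge1$ and*
$$0<\tau\le\frac{\delta}{L\Lambda^4},\qquad0<\eta\le\frac{\delta\tau}\Lambda .$$
*Then, for every $w_0\in\mathbb R^{m+n}$ and every $1\le k\le e^\Lambda$, the LM-LRSGA iterates satisfy:*

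1. $|F(w_k)|\le2|F(w_0)|$;
2. $|w_k-w^*|\le\exp\big(C\Lambda^2\sqrt{\tau L}\big)\,|w_0-w^*|$;
3. $|F(w_k)|\le C\,|w_0-w^*|/\sqrt{\tau\eta k}$.

*Proof.* Cut $w_0,\dots,w_k$ into consecutive segments, numbered $0,\dots,I$. A segment ends at index $k$, or as soon as the ratio of $|F|$ to its initial value on the segment leaves $(1/2,2)$. By (2.6), each segment is a run.

Let segment $i$ have length $J_i$ and initial residual $r_i$. Proposition 5.1 applies to all its initial parts, so the residual stays below $e^{1/6}r_i<2r_i$. Hence $r_{i+1}\le r_i/2$, and the first claim follows.

By Proposition 5.3, the segments with $i\le2\Lambda$ multiply the squared distance to $w^*$ by at most $(1+C\Lambda\sqrt{\tau L})^{2\Lambda+1}$. On the later segments,
$$r_i\le4^{-\Lambda}|F_0|\le L|w_0-w^*|/k .$$
By (2.6), their steps have total length at most $4\eta L|w_0-w^*|$. Since $\eta L\le\sqrt{\tau L}$, the second claim follows.

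In particular, all iterates up to index $k$ lie within $C|w_0-w^*|$ of $w^*$. Proposition 5.3 then gives $\tau\eta J_ir_i^2\le C|w_0-w^*|^2$ for every $i$. Summing, and using $\sum_ir_i^{-2}\le\frac43r_I^{-2}$, we get
$$\tau\eta k\le C|w_0-w^*|^2\,r_I^{-2}.$$
Since $|F_k|\le2r_I$, the third claim follows. ∎

The horizon can be removed by lowering the step sizes at rare, prescribed times. The buffer need not be reset.

**Corollary 5.5.** *In the setting of Theorem 5.4, let stage $j=1,2,\dots$ consist of $2^{2^j}$ steps with*
$$\Lambda_j=2^j,\qquad\tau_j=\frac\delta{L\Lambda_j^5},\qquad\eta_j=\frac{\delta\tau_j}{\Lambda_j}.$$
*Then, from every $w_0$, the iterates converge to a Nash equilibrium, and*
$$|F(w_k)|\le CL\operatorname{dist}(w_0,Z)\,\frac{(\log k)^{11/2}}{\sqrt k}\qquad(k\ge2).$$

*Proof.* The bound (2.5) does not involve the step sizes, so Theorem 5.4 applies to any part of a stage. Since $\sum_j\Lambda_j^2\sqrt{\tau_jL}\le\sum_j2^{-j/2}$, its second claim gives
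$$|w_k-w^*|\le C|w_{k'}-w^*|\qquad(k\ge k',\ w^*\in Z). \tag{5.7}$$
For $k\le4$, the rate follows from the first claim of the theorem. Otherwise step $k$ lies in a stage $j\ge2$, and $\Lambda_j\le2\log_2k$. Either at least $k/2$ steps have been taken in stage $j$, or stage $j-1$ has at least $k/4$ steps. Apply the third claim to the corresponding stage, followed in the latter case by the first claim. With (5.7), this gives the rate.

The sequence is bounded and $F_k\to0$, so it has a cluster point in $Z$. Taking this point as $w^*$ in (5.7) proves convergence. ∎

Under the error bound, constant steps suffice and $\varepsilon_x,\varepsilon_y$ may be positive.

**Theorem 5.6.** *Assume (2.1), (2.2) and (5.1), with $\Lambda\ge\log\big(\kappa/(\eta L)\big)$. Then, for every $w_0$ and all $k\ge0$,*
$$|F(w_k)|\le2\exp\Big(-\frac\eta C\Big(\mu+\frac{\tau\sigma^2}\Lambda\Big)k\Big)\,|F(w_0)|,$$
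*and $w_k$ converges R-linearly to a Nash equilibrium.*

*Proof.* Take $L=1$. Put $J_0=\lfloor e^{2\Lambda}\rfloor$ and $\nu=\eta(\mu+\tau\sigma^2/\Lambda)/C$, with $C$ from Proposition 5.1. By (5.1), $\nu\ge\eta^2/(C\delta\kappa)$, while $J_0\ge\kappa^2/(2\eta^2)$. So $\nu J_0\ge1$ for small $\delta$.

Cut the trajectory as in the proof of Theorem 5.4, but also end a segment when its length reaches $J_0$. Let $\Theta$ be the change of $\log|F|$ over a segment of length $J$. Proposition 5.1 gives $\Theta\le1/6-\nu J$.

On every segment except the last, either the residual has been halved or $J=J_0$. In both cases $\Theta\le-1/6$, and averaging the two bounds gives $\Theta\le-\nu J/2$. Hence $|F_k|\le e^{1/6}e^{-\nu k/2}|F_0|$. By (2.6), the steps decay geometrically, so $w_k$ converges R-linearly to a zero of $F$. ∎

## 6 Sharpness and Complexity Analysis

A scalar bilinear game shows that the correction is responsible for convergence, and that the rate in Theorem 5.4 cannot be improved.

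**Proposition 6.1.** *Let $f=-g=\beta xy$ with $0<\beta\le L$. Take $\varepsilon=0$, $w_0\ne0$, and $|\alpha_k|\le(\ell+1)\beta$ for $k<\ell$.*

1. *If $\eta>2(\ell+1)\tau$, the iterates diverge.*
2. *If $\beta^2=1/\big(8(\ell+1)\tau\eta K\big)$ for an integer $K\ge1$, then*
$$|F(w_K)|\ge\frac{|w_0|}{4\sqrt{(\ell+1)\tau\eta K}} .$$

*Proof.* Here $|F(w)|=\beta|w|$, $\gamma_k=0$ and $|d_k|=\beta|s_k|$. Also, $|\alpha_k|\le(\ell+1)\beta$ for all $k$. By (2.6),
$$|F_{k+1}|^2-|F_k|^2=|d_k|^2+\frac2\eta\langle c_k,d_k\rangle\ge\beta|d_k||F_k|\big(\eta-2(\ell+1)\tau\big).$$
Since $|d_k|\ge\beta\eta|F_k|$, the residual grows geometrically in the first case. Since $|d_k|\le2\beta\eta|F_k|$, the second case gives $|F_{k+1}|^2\ge(1-\frac1{2K})|F_k|^2$. Hence $|F_K|^2\ge\beta^2|w_0|^2/2$. ∎

Next we exhibit admissible steps for Theorem 5.6.

**Corollary 6.2.** *Assume (2.1) and (2.2). For a sufficiently large $C_2=C_2(\ell)$, put $\Lambda=C_2(1+\log\kappa)$ and take equality in (5.1). Then Theorem 5.6 applies. If $\varepsilon\le L/\sqrt\kappa$, the residual is reduced by a factor $\vartheta\in(0,1/2)$ within*
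$$C\min\Big\{\frac L\mu(1+\log\kappa)^2,\ \frac{L^2}{\sigma^2}(1+\log\kappa)^4\Big\}\log\frac1\vartheta$$
*gradient evaluations.*

*Proof.* We have $\kappa/(\eta L)\le2\kappa^{3/2}\Lambda^2/\delta^2\le e^\Lambda$ for large $C_2$. If $\varepsilon\sqrt\kappa\le L$, then $\tau L\ge\delta/(2\Lambda)$ and $\eta L\ge\delta^2/(2\Lambda^2)$. Substitute these bounds in Theorem 5.6. ∎

For comparison, consider methods in which each player moves within the span of its own past gradients. In sufficiently high dimension, they need $\Omega\big((L/\mu)\log(1/\vartheta)\big)$ evaluations on some strongly monotone zero-sum games [16]. By (2.3), LM-LRSGA started with an empty buffer is such a method. The dependence on $L/\mu$ in Corollary 6.2 is therefore optimal in this class up to the logarithm.

Finally, we return to the local setting of [5], where no global monotonicity is assumed.

**Corollary 6.3.** *Let $f,g$ be of class $C^2$ near a Nash equilibrium $w^*$ with $S(w^*)\succ0$. Put*
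$$\mu=\sigma=\tfrac12\lambda_{\min}(S(w^*)),\qquad L=\max\{2|H(w^*)|,\varepsilon\},$$
*and choose $\tau,\eta$ as in Theorem 5.6. For all $w_0$ near $w^*$,*
$$|w_k-w^*|\le\frac{2L}\mu\,e^{-\eta\mu k/C}\,|w_0-w^*|,$$
*and the complexity bound of Corollary 6.2 holds for the steps given there.*

*Proof.* Let $f_2$ be the second-order Taylor polynomial of $f$ at $w^*$. Let $\zeta$ be smooth, compactly supported and equal to $1$ on the unit ball. Replace $f$ by $f_2+\zeta((w-w^*)/r)(f-f_2)$, and do the same for $g$.

On the support of the cutoff, the remainder and its first two derivatives are $o(r^2)$, $o(r)$ and $o(1)$. The new game Hessian therefore tends uniformly to $H(w^*)$ as $r\to0$. For small $r$, the new game satisfies (2.1) and (2.2) with $Z=\{w^*\}$, and Theorem 5.6 gives the estimate for its iterates. If $|w_0-w^*|<\mu r/(2L)$, they remain in the ball on which the two games coincide. ∎

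## 7 Conclusions

The local theorem of [5] has been extended in three ways. LM-LRSGA converges globally in every Lipschitz monotone two-player game with an equilibrium, at a last-iterate rate that is sharp for the method. Second derivatives are not needed for this. In the strongly monotone case, the complexity falls from $\kappa^2$ to $\kappa\log^2\kappa$. All of this holds already with one stored secant pair.

Some restrictions remain. The analysis uses exact gradients, and the dependence of the constants on $\ell$ has not been optimized. The linear rates are R-linear, whereas the slower local rate of [5] contracts the distance at every step. Without an error bound, we take $\varepsilon_x=\varepsilon_y=0$ and let the steps depend logarithmically on the horizon or on the iteration count. Whether these logarithms are necessary is left open.
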